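# Sharp thresholds for the dimensionality paradox on multivariate critical layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf X=(X_1,\dots,X_d)$ be a risk vector with continuous margins, and let $\partial L(\alpha_T)$ be its critical layer with Kendall return period $T$. Hydrological studies report that design values on this layer lie below the univariate return levels, and that they decrease as variables are added. We study both parts of this *dimensionality paradox* for the design event whose components have equal marginal return periods. The first part holds, in every dimension, for every extreme-value copula when $T\ge e/(e-1)$, and for every Archimax copula with a unimodal frailty when $T\ge2$. The second holds for every Archimedean copula with a unimodal frailty, as long as the marginal return period of the design event is at least $e$. None of these three constants can be lowered uniformly in the dimension. The second part can fail for exchangeable extreme-value models. The first can fail for associated vectors at any given $T$, yet every copula satisfies it at some arbitrarily large $T$. In a maximum domain of attraction, the ratio of marginal to Kendall return period tends to the product of the concurrence probability and the extremal coefficient, and this product is at most one.

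**Keywords:** Critical layers, Kendall return period, design quantiles, extreme-value copulas, Archimax copulas, log-concavity.

## 1 Introduction

**Critical layers and design events.** Let $\mathbf X$ have distribution function $F$, continuous margins $F_i$ and copula $C$. Write $U_i=F_i(X_i)$ and $\delta(u)=C(u,\dots,u)$. The critical layer at level $\alpha$ is $\partial L(\alpha)=\{\mathbf x:F(\mathbf x)=\alpha\}$, and the Kendall distribution is $K(\alpha)=\mathbb P[F(\mathbf X)\le\alpha]$.

Following Salvadori et al. (2011), an event $\mathbf x$ has *Kendall return period* $1/\{1-K(F(\mathbf x))\}$. To design for a return period $T>1$, one selects an event on the layer at level $\alpha_T=K^{\leftarrow}(1-1/T)$, where $\leftarrow$ denotes the left-continuous inverse. A layer contains events in which one component is very large and the others are moderate. To compare with a univariate design, we use the event that treats all margins alike.

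**Definition 1.1.** Let $J=K\circ\delta$ and $v_T=J^{\leftarrow}(1-1/T)$. The *balanced design event* and the vector of *univariate return levels* are
$$\mathbf x_T=\big(F_i^{\leftarrow}(v_T)\big)_{i\le d},\qquad \mathbf x_T^{univ}=\big(F_i^{\leftarrow}(1-1/T)\big)_{i\le d}.$$
The Kendall return period of $\mathbf x_T^{univ}$ is denoted by
$$\tau(T)=\frac1{1-J(1-1/T)}.$$

Since $\delta$ is continuous, $\delta(v_T)=\alpha_T$, so $\mathbf x_T$ lies on the layer. Moreover, $v_T\le1-1/T$ if and only if $\tau(T)\ge T$.

Di Bernardino and Palacios-Rodríguez (2016) take as return levels the quantiles of $X_i$ given $\mathbf X\in\partial L(\alpha)$. For an Archimedean copula with generator $\phi$, this conditional law has distribution function $\{1-\phi(F_i(x))/\phi(\alpha)\}_+^{d-1}$ (see also Brechmann (2014)). In their setting, $\mathbf x_T$ is therefore the vector of conditional quantiles of order $(1-1/d)^{d-1}$ on $\partial L(\alpha_T)$.

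**The dimensionality paradox.** At the end of their rainfall study, those authors observe that design quantiles shrink when more variables are included, and they caution that this need not always happen. Salvadori and De Michele (2013) discuss this *dimensionality paradox*; see also Salvadori et al. (2011) and Gräler et al. (2013). It matters in practice because it means that a multivariate analysis recommends a smaller design at the same nominal return period. It consists of two assertions.

- **(P1)** $\tau(T)\ge T$. The balanced design event then lies below the univariate return levels in every component.
- **(P2)** $T=\tau_1(T)\le\tau_2(T)\le\tau_3(T)\le\cdots$, where the index $d$ refers to the first $d$ terms of a sequence $X_1,X_2,\dots$

The usual explanation is that simultaneous exceedances are rarer than single ones. However, in the usual models the Kendall return period lies between those of the events "some component exceeds its level" and "all components do" (see Serinaldi (2015)). The marginal return period lies between the same two numbers, so these bounds do not decide (P1).

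Formulas for $K$ are known for Archimedean copulas (Barbe et al. (1996)), and for bivariate extreme-value and Archimax copulas (Ghoudi et al. (1998), Capéraà et al. (2000), Dietrich (2025)). They allow a given model to be checked. We know of no earlier result that establishes (P1) or (P2) at a fixed return period over a nonparametric class of dependence structures in all dimensions.

**Contribution of the present work.** We find the smallest return period from which the paradox holds throughout each of three classes, in all dimensions.

| Assertion | Class of copulas | Sharp threshold |
|---|---|---|
| (P1) | extreme-value | $e/(e-1)\approx1.58$ |
| (P1) | Archimax with a unimodal frailty | $2$ |
| (P2) | Archimedean with a unimodal frailty | $e\approx2.72$ |

The first two results need no symmetry and no density. Counterexamples show that positive dependence does not imply (P1), and that max-stability with exchangeability does not imply (P2).

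The proof of (P1) encloses the super-critical region in a half-space on the scale of the generator. The probability of that half-space is then controlled by log-concavity. This log-concavity is essentially due to Savits (1985) and rests on Prékopa (1971). The resulting bound $1/e$ is that of Barlow and Marshall (1964), a relative of the inequality of Grünbaum (1960). To our knowledge, their use for critical layers is new, as is the comparison under unimodal mixing that yields the constants $2$ and $e$.

**Organization of the paper.** Section 2 treats (P1), Section 3 treats (P2), and Section 4 deals with arbitrary copulas. Section 5 returns to the rainfall study. Proofs and auxiliary results are collected in the Supporting Information.

## 2 Multivariate versus univariate design levels

### 2.1 Extreme-value and frailty models

A stable tail dependence function is a function of the form
$$\ell(\mathbf y)=\mathbb E\big[\max_i y_iA_i\big],\qquad \mathbf y\in[0,\infty)^d, \tag{1}$$
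where the $A_i$ are bounded, nonnegative and have mean one (see de Haan and Ferreira (2006), Chapter 6). Its *extremal coefficient* is $\theta=\ell(\mathbf 1)\in[1,d]$.

Let $V$ be a positive random variable, called the *frailty*. Put $\psi(s)=\mathbb E e^{-sV}$ and $\phi=\psi^{-1}$. We consider the Archimax copulas (Capéraà et al. (2000), Charpentier et al. (2014))
$$C(\mathbf u)=\psi\big(\ell(\phi(u_1),\dots,\phi(u_d))\big). \tag{2}$$
The choice $\ell(\mathbf y)=\sum_i y_i$ gives the Archimedean copula with generator $\phi$. We distinguish three cases, in each of which $\ell$ is arbitrary.

- **(a)** $V$ is constant. Then (2) ranges over all extreme-value copulas. Set $T_0=e/(e-1)$.
- **(b)** $V$ is unimodal: its distribution function is convex to the left of some point and concave to the right of it. This includes the Clayton generators with positive parameter, and the Gumbel generators, since stable laws are unimodal (Yamazato (1978)). Set $T_0=2$.
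- **(c)** $V$ takes values in $\{1,2,\dots\}$ and $\mathbb P[V=n]$ is nonincreasing. This includes the Joe generators and the positively dependent Frank and Ali–Mikhail–Haq generators. Set $T_0=6$.

### 2.2 Main result

**Theorem 2.1** (The paradox in every dimension). *Let $\mathbf U$ have the copula (2).*

*i) In cases (a), (b) and (c), for every $T\ge T_0$ and every probability vector $\mathbf w$,*
$$\mathbb P\Big[\sum_{i=1}^d w_i\,\phi(U_i)<\phi(1-1/T)\Big]\le\frac1T. \tag{3}$$
*Consequently, $\tau(T)\ge T$ and $\mathbf x_T\le\mathbf x_T^{univ}$.*

*ii) In case (a), if $T>T_0$ and $C$ is not comonotone, then $v_T<1-1/T$.*

*iii) For an arbitrary frailty and every $T>1$, $\tau(T)\ge(1-1/e)\,T$.*

**Theorem 2.2** (Sharpness).

*i) For every $T\in(1,e/(e-1))$, (P1) fails for the independence copula in large dimensions.*

*ii) For every $T\in(1,2)$, there is a unimodal frailty whose Archimedean copula violates (P1) in large dimensions.*

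*iii) For every $T>e/(e-1)$, the infimum of $\tau(T)/T$ over Archimedean copulas with a frailty, in all dimensions, equals $1-1/e$.*

We do not claim that the constant $6$ in case (c) is sharp.

**Remark 2.1.** The diagonal of (2) is strictly increasing. Hence, under Theorem 2.1 i), every event on $\partial L(\alpha_T)$ has a component whose marginal return period is at most $T$. This is so whichever rule is used to select the design event.

**Remark 2.2.** For nonsingular Gaussian and Student copulas, (P1) holds for $T\ge2$ by the argument that gives subadditivity of Value-at-Risk (Embrechts et al. (2002)). Take standard margins. Since $F$ is quasi-concave (Borell (1975)), the open upper set $\{F>F(q\mathbf 1)\}$ lies in a half-space $\{\mathbf x:\mathbf w\cdot\mathbf x>q\}$, with $\mathbf w$ a probability vector. Now $\mathbf w\cdot\mathbf X$ has the law of $sX_1$ for some $s\in(0,1]$. For $q\ge0$, the half-space therefore has probability at most $\mathbb P[X_1>q]$.

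## 3 Adding variables one at a time

In this section, $J_d$, $\tau_d$ and $v_T^{(d)}$ refer to the first $d$ terms of an infinite sequence.

**Theorem 3.1** (Monotonicity in the dimension). *Consider the Archimedean copulas generated by one unimodal frailty. Then (P2) holds for every $T\ge e$. In particular, for any $T>1$,*
$$v_T^{(d+1)}\le v_T^{(d)}\qquad\text{whenever } v_T^{(d)}\ge1-1/e.$$
*For every $T\in(1,e)$, there is a unimodal frailty for which (P2) fails.*

No threshold of this kind exists for extreme-value copulas, even if all variables play the same role.

**Theorem 3.2** (The design level can rebound). *For every $\eta\in(0,1)$, there are an exchangeable sequence with extreme-value copulas and an integer $d_1$ such that $J_{d_1}(\eta)\ge1-\eta$ and, for all sufficiently large $d$,*
$$J_d(u)\le u+\eta\qquad\text{for all }u\in[0,1].$$
*Hence, for $1<T\le1/\eta$, we have $v_T^{(d_1)}\le\eta$, whereas $v_T^{(d)}\ge1-1/T-\eta$ for all large $d$.*

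As stations are added, the design level can thus fall almost to the bottom of the marginal distribution and then return almost to the univariate level. By Theorem 2.1, it cannot pass that level when $T\ge e/(e-1)$.

## 4 Arbitrary dependence structures

Some structural assumption is needed for (P1) to hold at a prescribed return period. Association is understood in the sense of Esary et al. (1967).

**Proposition 4.1** (Reversal of the paradox).

*i) Every $d$-dimensional copula satisfies $\tau(T)\ge T/d$. For $T\ge d\ge2$, equality is attained.*

*ii) For every $T>1$, the infimum of $\tau(T)$ over associated vectors of all dimensions equals $1$.*

Nevertheless, no copula reverses the paradox at all large return periods. For $\ell$ as in (1), let
$$\kappa=\mathbb E\left[\frac1{\ell(1/A_1,\dots,1/A_d)}\right],$$
where the ratio is zero if some $A_i$ vanishes. This is the *extremal concurrence probability* of Dombry et al. (2018): the probability that a single event produces all $d$ maxima.

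**Theorem 4.1** (Large return periods). *Let $C$ be any copula.*

*i) For every $u\in[0,1)$,*
$$\int_u^1\{1-J(v)\}\,d\delta(v)\le\int_u^1(1-v)\,d\delta(v). \tag{4}$$
*In particular, the set of $T$ at which (P1) holds is unbounded.*

*ii) Assume that $s^{-1}\{1-C(\mathbf 1-s\mathbf y)\}\to\ell(\mathbf y)$ as $s\downarrow0$, for all $\mathbf y\in[0,\infty)^d$. Then*
$$\lim_{T\to\infty}\frac{T}{\tau(T)}=\kappa\,\theta\le1,$$
*with equality if and only if $\theta=1$. If $\theta>1$, (P1) therefore holds for all large $T$.*

**Remark 4.1.** Inequality (4) also follows from the rearrangement inequality of Lorentz (1953). For $d=2$ and $u=0$, it is a known bound between Kendall's tau and Spearman's footrule (Kokol Bukovšek and Stopar (2023)). The convexity argument in ii) resembles those used for tails of sums (Barbe et al. (2006)).

The bound $\kappa\le1/\theta$ cannot be improved without reference to $d$. Indeed, $\ell(\mathbf y)=\lambda\max_i y_i+(1-\lambda)\sum_i y_i$ gives $\kappa\theta=\lambda=(d-\theta)/(d-1)$.

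## 5 An illustration for a hydrological model

**Size of the effect in the Bièvre region.** Di Bernardino and Palacios-Rodríguez (2016) consider three rainfall stations. They report a fitted Gumbel copula with parameter $\rho=3.93$, and marginal tail indices close to $0.23$. Theorems 2.1 and 3.1 both apply to this copula.

Here $\theta=d^{1/\rho}$ and $\kappa=\prod_{j=1}^{d-1}\{1-1/(j\rho)\}$ (Dombry et al. (2018)). By Theorem 4.1, the marginal return period of $\mathbf x_T$ is asymptotically $\kappa\theta\,T$, with the following values.

| $d$ | $1$ | $2$ | $3$ | $d\to\infty$ |
|---|---|---|---|---|
| $\kappa\theta$ | $1$ | $0.89$ | $0.86$ | $0.81$ |

For three stations and large $T$, the design rainfall is about $0.86^{0.23}\approx0.97$ times the univariate level. The multivariate levels tabulated in that study are lower than the univariate ones by roughly a quarter to a half. They are computed on the fixed layer $\alpha=0.9$. When the layer is matched to the return period, the effect of dimension on the balanced event is only about three per cent.

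**Conclusions.** For extreme-value copulas, and for the frailty models of cases (b) and (c), the balanced Kendall design cannot exceed the univariate design at the return periods used in engineering. Observing this ordering after fitting such a model says nothing about the data, because the model forces it. Whether the design keeps falling as variables are added depends on the model. Our sharp thresholds are uniform in the dimension; we have not determined the best thresholds in each fixed dimension.

# Supporting Information

## S1 Proofs

Throughout, $\mathbf E$ is a vector with $\mathbb P[\mathbf E>\mathbf y]=e^{-\ell(\mathbf y)}$, independent of $V$. Its components are standard exponential, and the variables $U_i=\psi(E_i/V)$ have the copula (2). We write $\Gamma_d$ for a sum of $d$ independent standard exponentials, independent of $V$.

For a probability vector $\mathbf w$, put $Y=\sum_iw_iE_i$ and
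$$G(y)=\mathbb P[Y\ge y],\quad \sigma(y)=y+\log G(y),\quad D(y)=G(y)-e^{-y},\quad \Delta(y)=\int_0^yD(t)\,dt. \tag{5}$$
For $c\in(0,1)$, put
$$k_c(y)=1-e^{-y}-cy,\qquad\text{so that}\qquad k_c'(y)=e^{-y}-c.$$
Lemmas S.1–S.3, which concern these functions, are stated and proved in Section S2. When $D\not\equiv0$, we denote by $y_*\ge1$ the point at which $D$ changes sign (Lemma S.2).

Finally, let $I$ be the first index at which $A_i$ is maximal in (1), and put $w_i^*=\mathbb E[A_i\mathbf 1\{I=i\}]/\theta$. Then $\mathbf w^*$ is a probability vector and
$$\ell(\mathbf y)\ge\mathbb E[y_IA_I]=\theta\sum_iw_i^*y_i. \tag{6}$$
In particular, $\theta\le\ell(\mathbf 1_S)$, where $S=\{i:w_i^*>0\}$.

### Proof of Theorem 2.1

Put $u=1-1/T$, $x=\phi(u)$ and $W=xV$. Then $\mathbb Ee^{-W}=u$ and
$$\mathbb P\Big[\sum_iw_i\phi(U_i)\ge x\Big]=\mathbb E\,G(W)=u+\mathbb E\,D(W).$$
By (6), with $\mathbf w=\mathbf w^*$,
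$$J(u)=\mathbb P\big[\ell(\phi(U_1),\dots,\phi(U_d))\ge\theta x\big]\ge\mathbb E\,G(W). \tag{7}$$
For item i), it thus suffices to prove that $\mathbb ED(W)\ge0$ for every $\mathbf w$. We may assume that $D\not\equiv0$.

*Case (a).* Here $W=-\log u\le1\le y_*$, so $D(W)\ge0$.

*Case (b).* Let $k=k_{1/2}$, with positive zero $y_0$. By Lemma S.3, it suffices to show that $\Delta/k$ is nondecreasing on $(0,y_0)$, that is,
$$D(y)k(y)\ge\Delta(y)k'(y),\qquad 0<y<y_0. \tag{8}$$
There are three ranges.

- If $y<\log2$, then on $(0,y]$ we have $k'>0$, and $D/k'$ is nondecreasing by Lemma S.2 ii). Hence $\Delta(y)=\int_0^y(D/k')\,k'\le D(y)k(y)/k'(y)$.
- If $\log2\le y\le y_*$, the left side of (8) is nonnegative and the right side is nonpositive.
- If $y>y_*$, then $\Delta(y)\ge-D(y)\ge0$ by Lemma S.2 iii). Also $-k'(y)=k(y)+(y-1)/2\ge k(y)>0$. Multiplying these inequalities gives (8).

*Case (c).* Let $k=k_{5/6}$. By case (a), we may assume that $V$ is not identically $1$. Then $e^{-x}>u\ge5/6$. Put
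$$\varepsilon=\sigma(x)\ge0,\qquad \lambda=\frac{D(x)}{k'(x)}=\frac{e^\varepsilon-1}{1-\frac56e^x}\ge\frac{\varepsilon}{1-\frac56e^x}.$$
We claim that
$$\sum_{j=1}^nD(jx)\ge\lambda\sum_{j=1}^nk'(jx)\qquad\text{for all }n\ge1. \tag{9}$$
The law of $V$ is a mixture of the uniform laws on $\{1,\dots,n\}$. Hence (9) gives $\mathbb ED(W)\ge\lambda(u-5/6)\ge0$.

Suppose first that $nx\le y_*$. Then (9) holds term by term. This is clear when $k'(jx)\le0$. On the interval where $k'>0$, the ratio $D/k'$ is nondecreasing, being the product of the nonnegative nondecreasing functions $D/k_{1/2}'$ and $k_{1/2}'/k'$.

Suppose now that $nx>y_*$. The left side of (9) is then at least $\Sigma=\sum_{j\ge1}D(jx)$. By concavity of $\sigma$,
$$\sigma(y)\le\sigma(jx)+\frac{\varepsilon}{1-x}\qquad\text{for } jx\le y\le(j+1)x,\ j\ge0.$$
Indeed, for $j\ge1$ the slope of $\sigma$ on this interval is at most $\varepsilon/x$. For $j=0$, the inequality $\sigma(1)\ge0$ gives $\sigma(y)\le\varepsilon(1-y)/(1-x)$. Therefore
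$$1=\int_0^\infty e^{\sigma(y)-y}\,dy\le e^{\varepsilon/(1-x)}(1-e^{-x})\sum_{j\ge0}G(jx)=e^{\varepsilon/(1-x)}\{1+(1-e^{-x})\Sigma\}.$$
By inequality (12) below,
$$(1-x)(1-e^{-x})\ge x(2e^{-x}-1)\ge x(1-2x)\ge5x\big(1-\tfrac56e^x\big).$$
The last two displays yield
$$\Sigma\ge-\frac{\varepsilon}{(1-x)(1-e^{-x})}\ge-\frac{\lambda}{5x}.$$
On the other hand, $k'$ is decreasing and $nx>1$, so
$$x\sum_{j=1}^nk'(jx)\le k(nx)\le k(1)=\frac16-\frac1e<-\frac15.$$
This proves (9), and hence item i).

For item ii), take $V=1$ and $\mathbf w=\mathbf w^*$. If $D\equiv0$, then $\mathbb EY^2=2=\sum_iw_i^*\,\mathbb EE_i^2$. By strict convexity of the square, the $E_i$ with $i\in S$ are almost surely equal. Thus $\theta\le\ell(\mathbf 1_S)=1$ and $C$ is comonotone, which is excluded.

Hence $D\not\equiv0$, and $D(t)>0$ at $t=-\log u<1$. By continuity, $G(t')>u$ for some $t'>t$. Inequality (7), applied at level $e^{-t'}$, gives $J(e^{-t'})>u$. So $v_T\le e^{-t'}<u$.

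For item iii), we have $1-G(y)\le1-e^{-y}$ when $y\le1$. Consequently, $1-G(y)\le(1-e^{-y})/(1-e^{-1})$ for all $y\ge0$. Take expectations at $y=W$ and use (7). $\square$

### Proof of Theorem 2.2

Put $u=1-1/T$. We choose frailties with $\mathbb Ee^{-V}=u$, so that $\phi(u)=1$. For the Archimedean copula, if $\mathbb P[V=1]=0$, the law of large numbers gives
$$J_d(u)=\mathbb P[\Gamma_d/d\ge V]\longrightarrow\mathbb P[V<1]. \tag{10}$$

For item i), take $V=-\log u>1$. The limit in (10) is $0<u$.

For item ii), constants are unimodal, so it remains to treat $1/e\le u<1/2$. Let $V$ be uniform on $(0,m)$ with probability $\beta$, and equal to $m$ otherwise. This law is unimodal. For $m>1$ close to $1$, there is a value $\beta=\beta_m\in(0,1)$ for which $\mathbb Ee^{-V}=u$. As $m\downarrow1$, $\beta_m$ tends to the solution $\beta_1$ of
$$u=\beta_1+(1-2\beta_1)/e.$$
Since $u<1/2$, we have $\beta_1<1/2$, and hence $\beta_1<u$. The limit in (10), which is $\beta_m/m$, is therefore less than $u$ for $m$ close to $1$.

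For item iii), let $V=m$ with probability $\beta_m$ and $V=m-1$ otherwise, where $m>1$ is close to $1$ and $\beta_m$ is chosen so that $\mathbb Ee^{-V}=u$. Then $\tau_d(T)\to1/\beta_m$ by (10), and $1/\beta_m\to(1-1/e)T$ as $m\downarrow1$. Theorem 2.1 iii) gives the matching lower bound. $\square$

### Proof of Theorem 3.1

Let $c=1-1/e$, $u\in[c,1)$ and $W=\phi(u)V$. Then $J_d(u)=\mathbb Eg_d(W)$, where
$$g_d(z)=\mathbb P[\Gamma_d\ge dz]=\sum_{j<d}p_j(dz),\qquad p_j(s)=e^{-s}s^j/j!.$$
Fix $z>0$ and put $r(t)=t\,p_d(tz)$. The derivative of $\sum_{j<d}p_j$ is $-p_{d-1}$, and $z\,p_{d-1}(tz)=(d/t^2)\,r(t)$. Therefore
$$\begin{aligned}
g_{d+1}(z)-g_d(z)&=p_d((d+1)z)-\int_d^{d+1}z\,p_{d-1}(tz)\,\mathrm dt\\
&=\int_d^{d+1}\frac d{t^2}\{r(d+1)-r(t)\}\,\mathrm dt
=\int_d^{d+1}\Big(1-\frac dt\Big)r'(t)\,\mathrm dt.
\end{aligned}$$
With $h(y)=(ye^{-y})^{d+1}$, we have
$$r'(t)=(d+1-tz)\,p_d(tz)=\frac{(d+1)^d}{d!}\,h'\Big(\frac{tz}{d+1}\Big).$$
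It follows that
$$J_{d+1}(u)-J_d(u)=\frac{(d+1)^d}{d!}\int_d^{d+1}\Big(1-\frac dt\Big)\,\mathbb E\,h'\Big(\frac{tW}{d+1}\Big)\,\mathrm dt. \tag{11}$$

The variable $W_t=tW/(d+1)$ is unimodal, and $\mathbb Ee^{-W_t}\ge u\ge c$. The positive zero of $k_c$ is $1$. On $(0,1)$,
$$\frac{h(y)}{k_c(y)}=\frac{(ye^{-y})^d}{q(y)},\qquad q(y)=\frac{e^yk_c(y)}y=\sum_{j\ge0}\Big(\frac1{j+1}-c\Big)\frac{y^j}{j!}.$$
The numerator increases on this interval. The denominator is positive, and it decreases because $c>1/2$. By Lemma S.3, $\mathbb Eh'(W_t)\ge0$, so (11) is nonnegative. This proves (P2). Taking $u=v_T^{(d)}$ gives the assertion on design levels.

For sharpness, let $u<1-1/e$. Let $V$ have distribution function $H(y)=\min\{(y/m)^\beta,1\}$. At $\beta=m=1$, we have $\mathbb Ee^{-V}=1-1/e$. Choose $\beta>1$ close to $1$, and then $m>1$, so that $\mathbb Ee^{-V}=u$. The function $H$ is bounded and is smooth near $1$, with $H''(1)>0$. By Taylor's formula,
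$$J_d(u)=\mathbb EH(\Gamma_d/d)=H(1)+\frac{H''(1)}{2d}+O(d^{-3/2}).$$
This sequence eventually exceeds its limit, so it is not nondecreasing. $\square$

### Proof of Theorem 3.2

Fix $b\in(0,1)$. Let shocks occur at the points $s_1<s_2<\cdots$ of a Poisson process with rate $1/b$. Each shock hits each index $i\ge1$ independently with probability $b$. Let $E_i^0$ be the time at which $i$ is first hit. For $\varepsilon\in[0,1)$ and independent standard exponentials $\xi_i$, put
$$E_i=\min\{E_i^0/(1-\varepsilon),\ \xi_i/\varepsilon\},$$
with $\xi_i/0=\infty$. The sequence $U_i=e^{-E_i}$ is exchangeable. Its copulas are extreme-value copulas, with
$$\ell_d(\mathbf y)=\frac{1-\varepsilon}b\,\mathbb E\big[\max_{i\le d}y_iB_i\big]+\varepsilon\sum_{i\le d}y_i,$$
where the $B_i$ are independent Bernoulli$(b)$ variables. Put $Z_d=\ell_d(E_1,\dots,E_d)/\ell_d(\mathbf 1)$, so that $J_d(u)=\mathbb P[Z_d\ge-\log u]$.

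*Large dimensions.* Let $\varepsilon>0$. Given the shock times, the $E_i$ are independent and identically distributed. Also $\max_{i\le d}E_i/d\to0$ almost surely, by the Borel–Cantelli lemma. Hence $Z_d\to Z=\mathbb E[E_1\mid s_1,s_2,\dots]$ almost surely.

The variable $\xi=s_1/b$ is standard exponential. Both $E_1$ and $E_1^0$ have mean one and are at most $E_1^0/(1-\varepsilon)$. Both $E_1^0$ and $\xi$ are at least $s_1$, which has mean $b$. Thus
$$\mathbb E|Z-\xi|\le\mathbb E|E_1-\xi|\le\frac{2\varepsilon}{1-\varepsilon}+2(1-b).$$
Fix $b$ and $\varepsilon_0>0$ so that this bound is at most $\eta^2/8$ for $\varepsilon\le\varepsilon_0$. By Markov's inequality, $\mathbb P[|Z_d-\xi|>\eta/2]\le\eta/2$ for all large $d$. Since the density of $\xi$ is at most one, $J_d(u)\le u+\eta$ for all $u$.

*An intermediate dimension.* When $\varepsilon=0$, we have $Z_d\ge b\max_{i\le d}E_i^0$. This tends to infinity almost surely, because for each $n$ some index escapes the first $n$ shocks. Choose $d_1$ such that $\mathbb P[Z_{d_1}>-\log\eta]>1-\eta$. As $Z_{d_1}$ is almost surely continuous in $\varepsilon$, Fatou's lemma shows that this inequality persists for some $\varepsilon\in(0,\varepsilon_0]$. That value of $\varepsilon$ has both required properties. $\square$

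### Proof of Proposition 4.1

Put $u=1-1/T$. The event $\{C(\mathbf U)>\delta(u)\}$ implies that some $U_i$ exceeds $u$. Its probability is thus at most $d/T$.

For equality, let $s=d/T$ and let $\Theta$ be uniform on $(0,1)$. Independently of $\Theta$, choose one of two regimes. With probability $1-s$, set every $U_i=(1-s)\Theta$. With probability $s$, set
$$U_i=1-s+s\,\big((\Theta+i/d)\bmod1\big).$$
The margins are uniform. In the second regime, exactly one component exceeds $u$ almost surely, so $\delta(u)=1-s$. In that regime, a small decrease of $\Theta$ lowers all components, so $C(\mathbf U)>1-s$ almost surely. This proves item i).

For item ii), fix $b\in(u,1)$. Choose $\varepsilon\in(0,u)$ so small that $b\log\varepsilon-1>\log(2\varepsilon)$. Let $\Theta,\zeta_1,\dots,\zeta_m$ be independent uniforms. Set $U_i=\varepsilon+(b-\varepsilon)\zeta_i$ if $\varepsilon<\Theta<b$, and $U_i=\Theta$ otherwise. These variables are uniform; call their copula $C_0$ and its diagonal $\delta_0$.

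We have $C_0(\mathbf U)\ge\varepsilon$ in the first case and $C_0(\mathbf U)=\Theta$ in the second. Moreover, $\delta_0(u)\le2\varepsilon$ for large $m$. Hence
$$\mathbb E\log C_0(\mathbf U)\ge b\log\varepsilon-1>\log\delta_0(u).$$
Now concatenate $n$ independent copies of this vector. The result is associated, since its components are nondecreasing functions of independent variables. By the law of large numbers, its copula satisfies $\mathbb P[C(\mathbf U)>\delta(u)]\to1$ as $n\to\infty$. $\square$

### Proof of Theorem 4.1

Let $N$ be the first index at which $U_i$ is maximal, and put $\delta_i(v)=\mathbb P[N=i,\ U_i\le v]$. Then $\sum_i\delta_i=\delta$ and $C(\mathbf v)\le\sum_i\delta_i(v_i)$. Consequently,
$$\mathbb E\{C(\mathbf U)-\delta(u)\}_+\le\sum_i\mathbb E\{\delta_i(U_i)-\delta_i(u)\}_+=\int_u^1(1-v)\,d\delta(v).$$
The left side equals $\int_{\delta(u)}^1\{1-K(z)\}\,dz$, which is the left side of (4). Since $\delta(u)\le u<1$, the interval $(u,1)$ has positive $d\delta$-measure. Hence $J(v)\ge v$ for some $v\in(u,1)$. This proves item i).

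For item ii), put $\ell_s(\mathbf y)=s^{-1}\{1-C(\mathbf 1-s\mathbf y)\}$ and $\Lambda_s=s^{-1}\mathbb P[(\mathbf 1-\mathbf U)/s\in\cdot\,]$. Then
$$s^{-1}\{1-J(1-s)\}=\Lambda_s\{\mathbf y:\ell_s(\mathbf y)<\ell_s(\mathbf 1)\}.$$
This set lies in $[0,d]^d$, because $\ell_s(\mathbf y)\ge\max_iy_i$ and $\ell_s(\mathbf 1)\le d$. On that cube, $\ell_s\to\ell$ uniformly, since the $\ell_s$ share a Lipschitz constant.

By inclusion–exclusion, $\Lambda_s([\mathbf 0,\mathbf y])\to\mathbb E\min_iy_iA_i$. Thus $\Lambda_s$ converges vaguely on $[0,\infty)^d$ to
$$\Lambda(B)=\mathbb E\int_0^\infty\mathbf 1\{(r/A_1,\dots,r/A_d)\in B\}\,dr.$$
For every $t>0$, $\Lambda\{\ell<t\}=\Lambda\{\ell\le t\}=\kappa t$. Enclosing the set above between $\{\ell<\theta-\varepsilon\}$ and $\{\ell\le\theta+\varepsilon\}$ gives the limit $\kappa\theta$.

If all $A_i$ are positive, (6) and the inequality between harmonic and arithmetic means give
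$$\frac{\theta}{\ell(1/A_1,\dots,1/A_d)}\le\Big(\sum_i\frac{w_i^*}{A_i}\Big)^{-1}\le\sum_iw_i^*A_i.$$
The outer inequality also holds if some $A_i$ vanishes. Taking expectations yields $\kappa\theta\le1$.

Equality forces the $A_i$ with $i\in S$ to be almost surely equal, and then $\theta\le\ell(\mathbf 1_S)=1$. Conversely, if $\theta=1$, all the $A_i$ are almost surely equal and $\kappa=1$. $\square$

## S2 Auxiliary results

### S2.1 Log-concavity of weighted means

The first lemma combines ideas of Savits (1985) and Barlow and Marshall (1964). We use Prékopa's (1971) theorem: a probability measure $\mu$ with a log-concave density satisfies $\mu(aB+(1-a)B')\ge\mu(B)^a\mu(B')^{1-a}$ for convex sets $B,B'$ and $a\in(0,1)$.

**Lemma S.1.** *The function $\sigma$ in (5) is finite, continuous and concave on $[0,\infty)$. It satisfies $\sigma(0)=0$, $\sigma(y)\le y$ and $\sigma(1)\ge0$.*

*Proof.* Suppose first that $\mathbf A$ takes finitely many values. Then $\ell(\mathbf y)=\sum_{j=1}^n\max_ia_{ij}y_i$ for some $a_{ij}\ge0$ with $\sum_ja_{ij}=1$. We may take
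$$E_i=\min_{j:\,a_{ij}>0}\xi_j/a_{ij},$$
where the $\xi_j$ are independent standard exponentials. Thus $Y$ is a concave function of a vector with a log-concave density. Prékopa's theorem, applied to the superlevel sets of this function, shows that $G$ is log-concave.

In general, replace $\mathbf A$ by its conditional expectations given finite $\sigma$-fields increasing to the one it generates. The resulting functions $\ell$ converge pointwise, so the resulting variables $Y$ converge in law. By the portmanteau theorem,
$$\mathbb P[Y\ge ay+(1-a)y']\ge\mathbb P[Y>y]^a\,\mathbb P[Y>y']^{1-a}.$$
Replace $y,y'$ by $y-\varepsilon,y'-\varepsilon$ and let $\varepsilon\downarrow0$. This shows that $G$ is log-concave.

Since $Y\ge w_iE_i$ for each $i$, the function $G$ is positive and $Y>0$ almost surely. Hence $G$ is continuous and $G(0)=1$. The variable $-\log G(Y)$ is therefore standard exponential. As $\mathbb EY=1$, Jensen's inequality gives $-\log G(1)\le1$. $\square$

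We shall use the elementary inequality
$$(1-y)(1-e^{-y})\ge y(2e^{-y}-1), \tag{12}$$
which rearranges to $(1+y)e^{-y}\le1$.

**Lemma S.2.** *Assume that $D\not\equiv0$. There is a point $y_*\in[1,\infty)$ such that:*

*i) $D>0$ on $(0,y_*)$, $D<0$ on $(y_*,\infty)$, and $\Delta\ge0$ everywhere;*

*ii) $D(y)/(e^{-y}-1/2)$ is nondecreasing on $(0,\log2)$;*

*iii) $\Delta(y)\ge-D(y)$ for $y\ge y_*$.*

*Proof.* We have $D(y)=e^{-y}(e^{\sigma(y)}-1)$ and $\int_0^\infty D=\mathbb EY-1=0$. So $\sigma$ takes both signs. Being concave with $\sigma(0)=0$, it is positive on an interval $(0,y_*)$, and negative and decreasing afterwards. Lemma S.1 gives $y_*\ge1$. The function $\Delta$ increases from zero and then decreases to zero. This proves item i).

For $y\ge y_*$, the monotonicity of $\sigma$ gives
$$\Delta(y)=\int_y^\infty e^{-t}(1-e^{\sigma(t)})\,dt\ge e^{-y}(1-e^{\sigma(y)}),$$
which is item iii).

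The ratio in item ii) equals $2(e^{\sigma(y)}-1)/(2-e^y)$. It is locally Lipschitz, and almost everywhere its derivative has the sign of
$$\sigma'(y)(2e^{-y}-1)+1-e^{-\sigma(y)}. \tag{13}$$
Concavity and $\sigma(1)\ge0$ give $\sigma'(y)\ge-\sigma(y)/(1-y)$. Since $0\le\sigma(y)\le y$, we also have $1-e^{-\sigma(y)}\ge\sigma(y)(1-e^{-y})/y$. Hence (13) is at least
$$\sigma(y)\Big\{\frac{1-e^{-y}}y-\frac{2e^{-y}-1}{1-y}\Big\},$$
which is nonnegative by (12). $\square$

### S2.2 A comparison principle for unimodal frailties

**Lemma S.3.** *Let $c\in(0,1)$, and let $y_0$ be the positive zero of $k_c$. Let $h:[0,\infty)\to[0,\infty)$ have a bounded continuous derivative, with $h(0)=0$ and $h/k_c$ nondecreasing on $(0,y_0)$. If $W>0$ is unimodal and $\mathbb Ee^{-W}\ge c$, then $\mathbb Eh'(W)\ge0$.*

*Proof.* Replacing $W$ by $aW$ and letting $a\uparrow1$, we may assume that $\mathbb Ee^{-W}>c$. This means that $\mathbb Ek_c'(W)>0$.

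Let $m$ be a mode of $W$. By Khintchine's theorem (see Dharmadhikari and Joag-Dev (1988), Chapter 1), $W$ has the law of $m+\zeta Z$, where $\zeta$ is uniform on $(0,1)$ and independent of $Z$. Here $m+Z\ge0$. For any function $Q$ with a bounded continuous derivative,
$$\mathbb EQ'(W)=\mathbb E\,\frac{Q(m+Z)-Q(m)}Z,$$
where the ratio is read as $Q'(m)$ when $Z=0$. Thus $\mathbb EQ'(W)\ge0$ whenever
$$\{Q(y)-Q(m)\}(y-m)\ge0\qquad\text{for all }y\ge0. \tag{14}$$

The function $k_c$ is nonnegative on $[0,y_0]$ and decreasing afterwards. If $m\ge y_0$, then $Q=-k_c$ satisfies (14), which contradicts $\mathbb Ek_c'(W)>0$. If $m=0$, then $Q=h$ satisfies (14), and the lemma follows.

If $0<m<y_0$, put $\lambda=h(m)/k_c(m)\ge0$ and $Q=h-\lambda k_c$. Then $Q(m)=0$. The monotonicity of $h/k_c$ gives $Q\le0$ on $[0,m]$ and $Q\ge0$ on $[m,y_0)$. On $[y_0,\infty)$, we have $Q\ge0$ because $k_c\le0\le h$. So (14) holds, and
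$$\mathbb Eh'(W)\ge\lambda\,\mathbb Ek_c'(W)\ge0.\qquad\square$$
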